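\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline V}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Lax-Oleinik evolution under a constant force]{Lax-Oleinik evolution under a constant force and applications to a Kuramoto type model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the long-time behavior of the Lax-Oleinik evolution for a particle on the torus subject to an asymptotically time-periodic potential and a constant force $\Omega$. In a uniformly accelerated frame, the evolution approaches a solution of the Hamilton-Jacobi equation averaged along $\Omega$, provided that the potential is smooth enough. We find the sharp H\"older thresholds in terms of the Diophantine exponent $\tau$ of $\Omega$. They are $\frac23\tau+\frac23$ for autonomous potentials, $\frac23\tau+\frac56$ for time-periodic potentials and nonresonant forces, and $\tau+1$ in general. On a closed Riemannian manifold, a force given by a closed one-form selects the vanishing discount solution of the geodesic flow. Finally, we show that the Lax-Oleinik evolution of an undamped Kuramoto network decouples according to the natural frequencies, whatever the strength of the coupling.
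\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to describe the Lax-Oleinik evolution of a mechanical system driven by a force which is locally, but not globally, a gradient. The basic example is a constant force on the torus $\T^N=\R^N/2\pi\Z^N$.

Without such a force much is known. For an autonomous Tonelli Lagrangian on a closed manifold, the Lax-Oleinik semigroup converges to a weak KAM solution \cite{Fat}, and the graphs of the differentials converge as well \cite{Arn}. Optimal rates for hyperbolic Aubry sets were recently found in \cite{CZ}. For time-periodic Lagrangians convergence may fail \cite{FM}, and recurrent solutions need not be periodic \cite{Cha}; see \cite{BR,WY} for positive results. Danesi, Mendico, Tao and Wang \cite{DMTW} consider Lagrangians which become periodic as $t\to\infty$. Their application is a network of oscillators with a Lagrangian of the form
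\begin{equation}\label{L}
L(x,v,t)=\tfrac12|v|^2+\langle\Omega,x\rangle-V(x,t),
\end{equation}
where $\Omega\in\R^N$ is the vector of natural frequencies.

When $\Omega\neq0$, however, \eqref{L} is not a Lagrangian on the torus, so that none of these results applies to it. The obstruction is dynamical. If a loop winding once in the $i$-th direction is transported by the flow, then $\frac{d}{dt}\oint\langle p,dx\rangle=2\pi\Omega_i$. Hence the graph of a closed Lipschitz one-form never returns to itself. We ask what replaces the periodic limit and the invariant torus of \cite[Theorem 5.1]{DMTW} when $\Omega\ne0$.

Throughout, $V\in C(\T^N\times[0,\infty))$ is bounded, and there is a potential $\oV\in C(\T^N\times\T)$, thus $2\pi$-periodic in time, such that
\begin{equation}\label{e}
e(s):=\int_s^\infty\|V(\cdot,t)-\oV(\cdot,t)\|_\infty\,dt<\infty,\qquad s\geq0.
\end{equation}
For $\varphi\in C(\T^N)$ and $x\in\R^N$ let
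\[
T_t\varphi(x)=\inf\Big\{\varphi(\gamma(0))+\int_0^tL(\gamma,\dot\gamma,\sigma)\,d\sigma\Big\},
\]
where $\gamma:[0,t]\to\R^N$ ranges over the $H^1$ curves ending at $x$. Subtracting $\sigma^2\Omega/2$ from $\gamma(\sigma)$ and integrating by parts, we find
\begin{equation}\label{frame}
T_t\varphi(x)=t\langle\Omega,x\rangle-\frac{t^3}{6}|\Omega|^2+w\Big(x-\frac{t^2}{2}\Omega,\,t\Big),
\end{equation}
where $w$ is the Lax-Oleinik evolution of $\varphi$ on $\T^N$ for the Lagrangian
\[
\tfrac12|v|^2-W(y,t),\qquad W(y,t)=V\big(y+\tfrac{t^2}2\Omega,t\big).
\]
The potential $W$ oscillates faster and faster, and its amplitude does not decay. We compare it with the average
\[
V_0(y,t)=\lim_{R\to\infty}\frac1R\int_0^R\oV(y+s\Omega,t)\,ds.
\]
A \emph{global solution} will mean a viscosity solution on all of $\T^N\times\R$ of
\begin{equation}\label{HJ0}
\partial_tw+\tfrac12|\nabla w|^2+V_0(y,t)=0.
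\end{equation}
Let $\tau(\Omega)\in[0,\infty]$ be the infimum of those $\tau\ge0$ for which there is $\kappa>0$ with
\begin{equation}\label{dio}
|\langle k,\Omega\rangle|\geq\kappa|k|^{-\tau}\quad\text{for all $k\in\Z^N$ such that }\langle k,\Omega\rangle\neq0.
\end{equation}
We call $\Omega$ \emph{nonresonant} if $\langle k,\Omega\rangle\ne0$ for every $k\in\Z^N\setminus\{0\}$. For noninteger $r>0$, $C^r$ is the usual H\"older class.

Our main results are the following two theorems.

\begin{theorem}\label{A}
Let $\Omega\neq0$, $\tau=\tau(\Omega)<\infty$ and $\oV\in C^r(\T^N\times\T)$. Assume one of the following conditions:
\begin{itemize}
\item[($a$)] $r>\tau+1$;
\item[($b$)] $\oV$ is independent of $t$, and $r>\frac23\tau+\frac23$;
\item[($c$)] $N\geq2$, $\Omega$ is nonresonant, and $r>\frac23\tau+\frac56$.
\end{itemize}
Then for every $\varphi\in C(\T^N)$ there is exactly one global solution $w_\infty$ such that
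\begin{equation}\label{conv}
\lim_{t\to\infty}\|w(\cdot,t)-w_\infty(\cdot,t)\|_\infty=0.
\end{equation}
If $V_0$ is independent of $t$, then $w_\infty(y,t)=\bar w(y)-t\max V_0$, where $\bar w$ is a weak KAM solution of $\frac12|\nabla\bar w|^2+V_0=\max V_0$.
\end{theorem}

No smallness or hyperbolicity is assumed, and none of the three thresholds can be lowered.

\begin{theorem}\label{B}
Suppose that $\Omega$ is not a real multiple of an integer vector, and let $\tau=\tau(\Omega)$, $r>0$. In each of the following cases there is $V=\oV\in C^r$ such that $\|w(\cdot,t)-w_\infty(\cdot,t)\|_\infty\to\infty$ for every $\varphi$ and every global solution $w_\infty$:
\begin{itemize}
\item[($a$)] $r<\tau+1$, and three components of $\Omega$ vanish;
\item[($b$)] $r<\frac23\tau+\frac23$, with $V$ required to be independent of $t$;
\item[($c$)] $r<\frac23\tau+\frac56$.
\end{itemize}
In case $(b)$, one can take $V\in C^\infty$ if $\tau=\infty$, and if a component of $\Omega$ vanishes one can also arrange that $w(\cdot,t)-\min w(\cdot,t)$ converges for no $\varphi$.
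\end{theorem}

In particular, \eqref{conv} holds for all smooth potentials if and only if $\tau(\Omega)<\infty$. For $N\geq2$ and almost every $\Omega$, the critical regularity is $2N/3$ for autonomous potentials and $2N/3+1/6$ for time-periodic ones. We do not decide what happens exactly at the thresholds.

The heuristic reason for the factor $\frac23$ is as follows. In the accelerated frame, a mode $a\cos\langle k,x\rangle$ is a pendulum swept through resonance at the rate $\nu=|\langle k,\Omega\rangle|$. The passage lasts a time of order $|k|\sqrt a/\nu$, and changes the minimal action by about $|k|a^{3/2}/\nu$. With $a=|k|^{-r}$ and $\nu=|k|^{-\tau}$, this is small when $r>\frac23(\tau+1)$. For $\tau>2$ the threshold lies below $\tau$, so ($b$) includes potentials for which $\langle\Omega,\nabla S\rangle=\oV-V_0$ has no continuous solution.

Several ingredients are classical. The frame \eqref{frame} is the one used for the Stark effect in \cite{AH}, and passage through resonance for individual orbits is a standard topic of averaging theory \cite{AKN}. We use the spacing of the small divisors as in R\"ussmann \cite{Rus}. Writing a potential as the derivative of a square integrable function is a familiar device for Schr\"odinger operators \cite{Den}. For a fixed large cohomology class in a Diophantine direction, the effective Hamiltonian was expanded in \cite{LTY}. We know of no earlier convergence theorem for a cohomology class that drifts to infinity.

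\medskip

On a general closed connected Riemannian manifold $M$ there is no accelerated frame, but the terms of order $t^3$ and $t$ can still be identified. Let $\eta$ be a smooth closed one-form, with primitive $\Phi$ on the universal cover. For the Lagrangian $\frac12|v|^2+\Phi-V$, an integration by parts gives $T_t\varphi=t\Phi+u(\cdot,t)$, where $u$ is the function on $M$ defined by
\begin{equation}\label{u}
u(x,t)=\inf_{\gamma(t)=x}\Big\{\varphi(\gamma(0))+\int_0^t\big(\tfrac12|\dot\gamma|^2-\sigma\eta(\dot\gamma)-V(\gamma,\sigma)\big)d\sigma\Big\}.
\end{equation}
Let $\alpha$, $h$ and $\mathfrak M$ be the Ma\~n\'e critical value, the Peierls barrier and the set of projected Mather measures of $\frac12|v|^2-\eta(v)$. For $f\in C(M)$ put
\[
\mathcal P[f](x)=\min_{\mu\in\mathfrak M}\int_M\big(h(y,x)-f(y)\big)\,d\mu(y).
\]
This is the limit as $\lambda\downarrow0$ of the solutions of $\lambda v+\frac12|dv+\eta|^2+\lambda f=\alpha$. That fact is due to Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} for $f=0$, and to Chen \cite{Chen} in general. The same function appears in our problem, which has no discount and no friction.

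\begin{theorem}\label{C}
Let $V,\oV$ be as above, with $M$ in place of $\T^N$. For every $\varphi\in C(M)$ we have, uniformly on $M$ as $t\to\infty$,
\[
\int_0^{2\pi}\!\mathcal P[\oV(\cdot,\sigma)]\frac{d\sigma}{2\pi}-o(1)\leq\frac{u(\cdot,t)+\alpha t^3/3}{t}\leq\mathcal P\Big[\int_0^{2\pi}\!\oV(\cdot,\sigma)\frac{d\sigma}{2\pi}\Big]+o(1).
\]
The two bounds agree if $\mathfrak M$ is a singleton or if $\oV$ is independent of $t$. In the latter case $u(\cdot,t)=-\alpha t^3/3+t\,\mathcal P[\oV]+o(t)$.
\end{theorem}

Lastly, we return to the oscillators of \cite{DMTW}; see also \cite{NWL} for weak KAM solutions of the swing equation. Here no arithmetic condition is needed, and the averaged system is obtained by deleting every edge between oscillators with different natural frequencies. Under a sign condition on the remaining edges, the limit is periodic and the error is $O(1/t)$. If some edge has been deleted, the order $1/t$ is attained for every initial datum (Theorem \ref{D}).

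\subsection*{Organization of the paper}
Section \ref{s2} recalls the properties of the Lax-Oleinik operators that we need and gives a convergence criterion. Theorems \ref{A}, \ref{B} and \ref{C} are proved in Sections \ref{s3}, \ref{s4} and \ref{s5}. Section \ref{s6} treats the Kuramoto type model.

\section{On Lax-Oleinik operators}\label{s2}

Below, $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm in the space variables.

\subsection{Notation and standard facts}
For a bounded continuous potential $U$ on the torus and an $H^1$ curve $\gamma:[s,t]\to\T^N$, set
\begin{gather*}
A^U(\gamma)=\int_s^t\big(\tfrac12|\dot\gamma|^2-U(\gamma,\sigma)\big)d\sigma,\qquad F^U_{s,t}(y,x)=\min_{\gamma(s)=y,\ \gamma(t)=x}A^U(\gamma),\\
T^U_{s,t}\varphi(x)=\min_y\big\{\varphi(y)+F^U_{s,t}(y,x)\big\}.
\end{gather*}
Thus $w(\cdot,t)=T^W_{0,t}\varphi$, and $w_\infty$ is a global solution exactly when $w_\infty(\cdot,t)=T^{V_0}_{s,t}w_\infty(\cdot,s)$ for all $s<t$.

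The kernels $F^U_{s,t}$ are continuous. The operators $T^U_{s,t}$ preserve order and commute with constants, so they are $1$-Lipschitz. For $t\geq s+1$ the following bounds hold uniformly in $s,t,\varphi$; see \cite{CS,Fatb}.
\begin{itemize}
\item The oscillation of $T^U_{s,t}\varphi$ is bounded in terms of $\sup|U|$.
\item If $\nabla U$ is continuous and bounded, minimizers satisfy $|\dot\gamma|+|\ddot\gamma|\leq C$. Indeed $\ddot\gamma=-\nabla U$, and the action on each unit interval is bounded.
\item If also $\nabla^2U$ is bounded, then $T^U_{s,t}\varphi(x)$ is uniformly Lipschitz in $(x,t)$ and uniformly semiconcave in $x$. It satisfies the Hamilton-Jacobi equation almost everywhere.
\end{itemize}

\subsection{A convergence criterion}
Define
\[
D(s)=\sup_{t\geq s+1}\|F^W_{s,t}-F^{V_0}_{s,t}\|,
\]
so that
\begin{equation}\label{shadow}
\|w(\cdot,t)-T^{V_0}_{s,t}w(\cdot,s)\|\leq D(s),\qquad t\geq s+1.
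\end{equation}

\begin{proposition}\label{crit}
If $D(s)\to0$ as $s\to\infty$, then the conclusions of Theorem \ref{A} hold.
\end{proposition}

\begin{proof}
Let $P=T^{V_0}_{0,2\pi}$. By the weak KAM theorem for continuous kernels on a compact space \cite{Zav}, there is a continuous $\psi$ such that $P\psi-\psi$ is constant. Adding the same constant to $W$ and $V_0$, we assume $P\psi=\psi$.

Put $w_n=w(\cdot,2\pi n)$. By \eqref{shadow}, the $w_n$ lie in a closed ball $B$ centered at $\psi$. The set $\mathcal K=\overline{P(B)}$ is compact, and $P\mathcal K\subset\mathcal K$. Hence $P$ maps $\mathcal K_\infty=\bigcap_mP^m\mathcal K$ onto itself. A $1$-Lipschitz map of a compact metric space onto itself is an isometry, so $P|_{\mathcal K_\infty}$ is a bijective isometry.

By \eqref{shadow} with $s=2\pi\lfloor n/2\rfloor$, the distance from $w_n$ to $\mathcal K_\infty$ tends to $0$. Choose $z_n\in\mathcal K_\infty$ with $\|w_n-P^nz_n\|\to0$, and let $z$ be an accumulation point of $(z_n)$. For $m>n$,
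\[
\|w_m-P^mz\|\leq D(2\pi n)+\|w_n-P^nz_n\|+\|z_n-z\|.
\]
Thus $\|w_m-P^mz\|\to0$. The two-sided orbit of $z$ in $\mathcal K_\infty$ defines a global solution $w_\infty$, and \eqref{shadow} gives \eqref{conv} at intermediate times.

For any global solution $w'$, the ranges of the functions $w'(\cdot,2\pi n)-\psi$, $n\in\Z$, are nested intervals of bounded length. So the $w'(\cdot,2\pi n)$ belong to $\mathcal K_\infty$ when $B$ is large. The distance between two global solutions at time $2\pi n$ is therefore independent of $n$, which proves uniqueness.

If $V_0$ is independent of $t$, then $w_\infty(\cdot,t)+t\max V_0$ converges to a weak KAM solution $\bar w$, by the convergence theorem of \cite{DS} for continuous, coercive, strictly convex Hamiltonians. Uniqueness gives $w_\infty=\bar w-t\max V_0$.
\end{proof}

\section{Convergence in the accelerated frame}\label{s3}

Replacing $V$ by $\oV$ changes $D(s)$ by at most $e(s)$, so in this section we take $V=\oV$. We also increase $\tau$ slightly, so that \eqref{dio} holds and the assumption on $r$ remains true.

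By Jackson's theorem, $V-V_0=\sum_KV_K$, where $K=1,2,4,\dots$ and $V_K$ is a trigonometric polynomial in $(x,t)$ with frequencies $|k|,|l|\leq K$ and $\sup|V_K|\leq CK^{-r}$. In case ($b$) only $l=0$ occurs. Averaging along $\Omega$ does not increase the supremum norm, so we may assume that each $V_K$ has average zero along $\Omega$. Grouping the modes according to the value of $\nu=\langle k,\Omega\rangle$, we get
\[
W-V_0=\sum_KW_K,\qquad W_K(y,t)=\sum_{\nu\in\mathcal N_K}\sum_{|l|\leq K}f_{\nu,l}(y)\,e^{i(\nu t^2/2+lt)},
\]
where $\mathcal N_K=\{\langle k,\Omega\rangle:|k|\leq K\}\setminus\{0\}$. Parseval's identity for $(s,t)\mapsto V_K(y+s\Omega,t)$ and Bernstein's inequality give, for every $y$,
\begin{equation}\label{pars}
\sum_{\nu,l}|f_{\nu,l}(y)|^2\leq CK^{-2r},\qquad\sum_{\nu,l}|\nabla f_{\nu,l}(y)|^2\leq CK^{2-2r}.
\end{equation}
By \eqref{dio}, distinct points of $\mathcal N_K\cup\{0\}$ are at distance at least $cK^{-\tau}$. Hence $\mathcal N_K$ is a disjoint union of $O(\log2K)$ blocks
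\begin{equation}\label{block}
\mathcal B=\{\nu\in\mathcal N_K:\lambda\leq|\nu|<2\lambda\},\qquad\lambda\geq cK^{-\tau},\qquad n:=\#\mathcal B\leq C\lambda K^\tau.
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}\label{osc}
Let $K\geq1$, $0<|\nu|\leq C_0K$ and $1\leq s<t$. If $f\in C^2([s,t])$ satisfies $|f^{(m)}|\leq aK^m$ for $m=0,1,2$, then
\[
\Big|\int_s^tf(\sigma)e^{i\nu\sigma^2/2}d\sigma\Big|\leq Ca\min\Big\{\frac K{|\nu|},\frac{K^2}{\nu^2s}\Big\},
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Put $f_1=\sigma^{-1}(f/\sigma)'$. Two integrations by parts bound the integral by
\[
\frac2{|\nu|}\sup\frac{|f|}\sigma+\frac2{\nu^2}\sup|f_1|+\frac1{\nu^2}\int_s^t|f_1'|\leq\frac{CaK^2}{\nu^2s}.
\]
For the other bound, use this one on $\{\sigma\geq K/|\nu|\}$ and use $|f|\leq a$ on the rest of $[s,t]$.
\end{proof}

\begin{lemma}\label{dec}
In cases $(b)$ and $(c)$ there is $\beta>0$ with the following property. For each $K$ we can write $W_K=g_K+\partial_tS_K$, where $g_K,S_K$ are smooth, $\|S_K(\cdot,t)\|\to0$ as $t\to\infty$, and
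\[
\int_\R\|g_K\|\,dt+\Big(\int_\R\|\nabla S_K\|^2dt\Big)^{1/2}+\sup_t\|S_K\|\leq CK^{-\beta/2}\log2K.
\]
\end{lemma}

\begin{proof}
Let $d=0$ in case ($b$) and $d=\frac12$ in case ($c$). The threshold is then $r_*=(2\tau+2+d)/3$. Put
\[
\beta=\min\{r-r_*,\tfrac12\},\qquad\eps_0=K^{r_*-\tau-d}.
\]
In case ($c$), Dirichlet's theorem gives $\tau\geq1$, so $\eps_0=K^{(1-\tau)/3}\leq1$.

Fix a block \eqref{block}. Set $\eps=\eps_0+\sqrt\lambda$, abbreviate $z=\nu t+l$, and define
\[
S=-i\sum_{\nu\in\mathcal B}\sum_lf_{\nu,l}(y)\frac{z}{z^2+\eps^2}\,e^{i(\nu t^2/2+lt)}.
\]
Let $g$ be the part of $W_K$ coming from $\mathcal B$, minus $\partial_tS$. The derivative of $z\mapsto z/(z^2+\eps^2)$ is at most $1/(z^2+\eps^2)$ in modulus, and $|\nu|\leq2\eps^2$. Therefore
\begin{equation}\label{gS}
|g|\leq3\sum_{\nu,l}\frac{\eps^2|f_{\nu,l}|}{z^2+\eps^2},\qquad|\nabla S|\leq\sum_{\nu,l}\frac{|\nabla f_{\nu,l}|}{(z^2+\eps_0^2)^{1/2}}.
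\end{equation}
We claim that
\begin{equation}\label{claim}
\int_\R\|g\|\,dt\leq CK^{d-r}\frac{\eps\sqrt n}\lambda,\qquad\int_\R\|\nabla S\|^2dt\leq CK^{2-2r+\beta}\frac n{\lambda\eps_0}.
\end{equation}

In case ($b$) the sums have $n$ terms and $|z|\geq\lambda|t|$. So \eqref{claim} follows from \eqref{gS}, \eqref{pars} and the Cauchy-Schwarz inequality.

In case ($c$) each $f_{\nu,l}$ is a single exponential. Hence $|f_{\nu,l}|$ is constant and $|\nabla f_{\nu,l}|\leq K|f_{\nu,l}|$. The first estimate follows by integrating term by term, since $\sum|f_{\nu,l}|\leq C\sqrt{nK}K^{-r}$. For the second, we use
\[
\|\nabla S\|^2\leq K^2\Big(\sum_{\nu,l}(1+|z|)^{\beta-1}\Big)\sum_{\nu,l}|f_{\nu,l}|^2\frac{(1+|z|)^{1-\beta}}{z^2+\eps_0^2}.
\]
The first sum is at most $CnK^\beta$ for every $t$. Since $\eps_0\leq1$, the integral of the second sum is at most $CK^{-2r}/(\lambda\eps_0)$. This proves \eqref{claim}.

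By \eqref{block}, and because $r_*\geq d+\tau/2$, the two right-hand sides of \eqref{claim} are at most
\[
CK^{d-r}(\eps_0K^\tau+K^{\tau/2})\leq CK^{r_*-r}\quad\text{and}\quad CK^{2-2r+\beta+\tau}/\eps_0=CK^{\beta+2(r_*-r)}.
\]
Both are $O(K^{-\beta})$. Summing over the blocks defines $g_K$ and $S_K$ and bounds the two integrals.

Finally, $S_K(\cdot,t)$ has mean zero on $\T^N$, so $\|S_K\|\leq C\|\nabla S_K\|$. Thus the required bound for $\|S_K\|$ holds at some time in every unit interval. It then holds at all times, because $|\partial_tS_K|\leq CK^{-r}+\|g_K\|$. The formula for $S$ shows that $\|S_K(\cdot,t)\|\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{A}}
By Proposition \ref{crit}, it suffices to show that $D(s)\to0$. Let $s\geq1$ and $t\geq s+1$.

\medskip\noindent\fbox{\bf Step 1.} Assume ($a$). Then $V$ and $V_0$ are $C^1$, so a minimizer $\gamma$ of either $F^W_{s,t}$ or $F^{V_0}_{s,t}$ satisfies $|\dot\gamma|+|\ddot\gamma|\leq C$. The function $f_\nu(y,\sigma)=\sum_lf_{\nu,l}(y)e^{il\sigma}$ is the mean value of $\xi\mapsto e^{-i\nu\xi}V_K(y+\xi\Omega,\sigma)$, so $|f_\nu|\leq CK^{-r}$. By Bernstein's inequality, Lemma \ref{osc} applies to $f_\nu(\gamma(\sigma),\sigma)$ with $a=CK^{-r}$. Using the minimizer of each kernel as a competitor for the other, we get
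\[
D(s)\leq C\sum_K\sum_{\nu\in\mathcal N_K}K^{-r}\min\Big\{\frac K{|\nu|},\frac{K^2}{\nu^2s}\Big\}.
\]
By \eqref{block}, $\sum_{\nu\in\mathcal N_K}|\nu|^{-1}\leq CK^\tau\log2K$. As $r>\tau+1$, dominated convergence gives $D(s)\to0$.

\medskip\noindent\fbox{\bf Step 2.} Assume ($b$) or ($c$). In case ($c$), $V_0$ depends on $t$ alone. Subtracting the same function of $t$ from $V$ and $V_0$, we may assume in both cases that $V_0$ is independent of $t$ and that $\max V_0=0$. Then $A^{V_0}(\gamma)\geq\frac12\int|\dot\gamma|^2$. Also $0\leq F^{V_0}_{s,t}\leq C$, because a curve can wait at a maximum point of $V_0$ at no cost.

For every $H^1$ curve,
\begin{equation}\label{parts}
\int_s^tW_K(\gamma,\sigma)\,d\sigma=\big[S_K(\gamma,\sigma)\big]_s^t+\int_s^t\big(g_K-\langle\nabla S_K,\dot\gamma\rangle\big)d\sigma.
\end{equation}
Define
\[
\delta(s)=\sum_K\Big(2\sup_{\sigma\geq s}\|S_K\|+\int_s^\infty\|g_K\|+\Big(\int_s^\infty\|\nabla S_K\|^2\Big)^{1/2}\Big).
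\]
By Lemma \ref{dec} and dominated convergence, $\delta(s)\to0$. Summing \eqref{parts} over $K$ gives
\begin{equation}\label{rel}
|A^W(\gamma)-A^{V_0}(\gamma)|\leq\delta(s)\big(1+\|\dot\gamma\|_{L^2}\big)\leq\delta(s)\big(2+A^{V_0}(\gamma)\big).
\end{equation}
Once $\delta(s)<1$, taking infima over $\gamma$ yields $D(s)\leq C\delta(s)$. \qed

\section{Proof of Theorem \ref{B}}\label{s4}

Two components of $\Omega$ have an irrational ratio, so $\tau\geq1$. If $\tau=1$, let $\rho=1$. Otherwise let $\rho\in(1,\tau)$ be so close to $\tau$ (so large, if $\tau=\infty$) that the assumed inequality for $r$ holds with $\rho$ in place of $\tau$. Choose $r'>r$ for which it still holds.

By Dirichlet's theorem or by the definition of $\tau$, there are $k_j\in\Z^N$ such that
\[
K_j:=|k_j|,\qquad K_{j+1}\geq2K_j,\qquad0<\nu_j:=\langle k_j,\Omega\rangle\leq CK_j^{-\rho}.
\]
Dividing by common factors and passing to a subsequence, we take the $k_j$ primitive, hence pairwise nonparallel. We also take their entries to vanish wherever those of $\Omega$ do. Put $a_j=K_j^{-r'}$, and fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\leq\chi\leq1$.

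We bound $\min w(\cdot,t)$ from above by averaging the action over a family of curves. The different modes are separated by the identity
\begin{equation}\label{orth}
\int_{\T^N}e^{i\langle k_m,y\rangle}f(\langle k_j,y\rangle)\,dy=0,\qquad m\neq j,
\end{equation}
valid for every bounded measurable $f$ on $\T$. To see it, translate $y$ along a vector orthogonal to $k_j$ but not to $k_m$.

In each example \eqref{HJ0} will have a bounded global solution, so all global solutions are bounded for $t\geq0$. It is therefore enough to show that $\min w(\cdot,t)\to-\infty$.

\subsection{Proof of ($b$) and ($c$)}\label{s41}
Let $n_j=1$ in case ($b$) and $n_j=\lfloor K_j\rfloor$ in case ($c$). Let $\omega_l=\pm1$ be the Rudin-Shapiro signs, which satisfy $|\sum_{l<n}\omega_le^{ilt}|\leq C\sqrt n$ for all $n$ and $t$ \cite{Rud}. Define
\[
V=\sum_jV^j,\qquad V^j(x,t)=\frac{a_j}{\sqrt{n_j}}\sum_{l=0}^{n_j-1}\omega_l\cos(\langle k_j,x\rangle-lt).
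\]
Bernstein's inequality gives $\|V^j\|_{C^r}\leq Ca_jK_j^r$. Hence $V\in C^r$, and $V_0=0$.

Fix a large $j$ and drop it from the notation. Set
\[
R=c_0\Big(\frac{K^2}{n\nu^2}\Big)^{1/3},\qquad I_l=\Big[\frac l\nu,\frac l\nu+R\Big],\qquad\phi_l(t)=\frac{\nu t^2}2-lt,\qquad0\leq l<n.
\]
Note that $R\to\infty$ with $j$. In case ($c$) we have $K\nu\leq C$, so the $I_l$ are disjoint if $c_0$ is a small constant. Let $\chi_l(t)=\chi((t-l/\nu)/R)$, and for $y\in\T^N$ let
\[
\gamma_y(t)=y-\frac k{K^2}\sum_l\omega_l\chi_l(t)\sin\big(\langle k,y\rangle+\phi_l(t)\big).
\]
On $I_l$ we have $|\phi_l'|\leq\nu R$. Therefore
\[
\int_0^\infty|\dot\gamma_y|^2dt\leq CnK^{-2}(R^{-1}+\nu^2R^3)\leq C.
\]

Let $J_1(s)=\frac1{2\pi}\int_0^{2\pi}e^{i(\xi-s\sin\xi)}d\xi$ be the Bessel function, which is real, odd, and positive on $(0,1]$. By \eqref{orth}, only $V^j$ contributes to the mean of $W(\gamma_y(t),t)$ over $y$. This mean vanishes outside the intervals $I_l$, and on $I_l$ it equals
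\[
\frac a{\sqrt n}J_1(\chi_l(t))\sum_{l'=0}^{n-1}\omega_l\omega_{l'}\cos((l-l')t).
\]
Now $\int J_1(\chi_l)\,dt=cR$. For $l'\neq l$, two integrations by parts give
\[
\Big|\int J_1(\chi_l)\cos((l-l')t)\,dt\Big|\leq CR^{-1}|l-l'|^{-2}.
\]
So, for all $t$ to the right of the intervals $I_l$,
\begin{equation}\label{gain}
\min w(\cdot,t)\leq\|\varphi\|+C-ca\sqrt nR\leq\|\varphi\|+C-c\,a_jn_j^{1/6}(K_j/\nu_j)^{2/3}.
\end{equation}
The subtracted term is at least $cK_j^{\frac23\rho+\frac23-r'}$ in case ($b$), and at least $cK_j^{\frac23\rho+\frac56-r'}$ in case ($c$). It tends to infinity with $j$, as required.

If $\tau=\infty$, choose instead $\nu_j\leq K_j^{-2j}$ and $a_j=K_j^{-j}$. Then $V\in C^\infty$, and \eqref{gain} gives the same conclusion.

\subsection{Failure of the normalized limit}
Suppose that $\Omega_N=0$, and write $x=(x',z)$ with $z\in\T$. Let $Z_m=m\pi+[-\frac\pi4,\frac\pi4]\subset\T$. Choose a smooth $\zeta:\T\to[0,1]$ supported in $Z_0$, with $\zeta(0)=1$. We take
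\[
V=-\sin^2z+\sum_{m\geq1}a_{j_m}\zeta(z-m\pi)\cos\langle k_{j_m},x\rangle,\qquad V_0=-\sin^2z,
\]
for an increasing sequence $(j_m)$ to be chosen. The curves of Section \ref{s41}, with $z\equiv m\pi$ and the mean taken over $x'$, give \eqref{gain} for $j=j_m$.

Let $b_m(t)$ be the minimum of $w(\cdot,t)$ over $\{z\in Z_m\}$. We shall arrange that, whenever $\|\varphi\|\leq m$,
\begin{equation}\label{alt}
b_{m+1}(\sigma)\geq b_m(\sigma)+1\quad\text{for some }\sigma\geq m.
\end{equation}
Since $b_{m+2}=b_m$, this prevents the convergence of $w-\min w$.

Suppose that $j_1,\dots,j_{m-1}$ have been chosen. Let $W'$ be the potential, in the accelerated frame, made of $V_0$ and these modes only. Each of these modes has the form $\operatorname{Re}(\partial_tS+S/t)$ with $S=f(y)e^{i\nu t^2/2}/(i\nu t)$. As in \eqref{rel}, there is thus $s\geq m$ such that
\begin{equation}\label{nine}
A^{W'}(\gamma)\geq0.9\,A^{V_0}(\gamma)-0.2
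\end{equation}
for every curve defined on a subinterval of $[s,\infty)$.

Add the $m$-th mode, and omit the later ones for the moment. We have $|w(\cdot,s)|\leq B$, with $B$ independent of $j_m$ and of $\varphi$ with $\|\varphi\|\leq m$. The oscillation of $w(\cdot,t)$ is bounded. So for large $j_m$, \eqref{gain} gives $t_m>s$, independent of $\varphi$, with $b_{m+1}(t_m)<-B-1$.

Let $t^*$ minimize $b_{m+1}$ on $[s,t_m]$, and let $\gamma$ be an optimal curve for $b_{m+1}(t^*)$. It must visit $\{z\in Z_m\}$ during $[s,t^*]$, since otherwise \eqref{nine} would give $b_{m+1}(t^*)\geq-B-0.2$. Let $\sigma$ be the time of its last visit. On $[\sigma,t^*]$ the $m$-th mode vanishes along $\gamma$, and
\[
A^{V_0}(\gamma|_{[\sigma,t^*]})\geq\int_{\pi/4}^{3\pi/4}\sqrt2\sin z\,dz=2.
\]
Hence $b_{m+1}(\sigma)\geq b_{m+1}(t^*)\geq b_m(\sigma)+1.6$. Finally, we require the later amplitudes to have sum at most $0.1/t_m$. They then change $w$ by at most $0.1$ up to time $t_m$, and \eqref{alt} follows.

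\subsection{Proof of ($a$)}
Write $x=(x',q,z)\in\T^{N-3}\times\T^2\times\T$, where $\Omega$ has no $q$ or $z$ component. Let $[t]\in[0,2\pi)$ denote $t$ modulo $2\pi$.

We first build an averaged system in which a curve can choose one sign per period at bounded total cost. Consider the rectangles $Q_-=[0,1]\times[0,\frac13]$ and $Q_+=[0,1]\times[\frac23,1]$ in $\T^2$. Shrink them horizontally to $[0,\frac13]^2$ and $[\frac23,1]^2$, and then stretch them vertically to $[0,\frac13]\times[0,1]$ and $[\frac23,1]\times[0,1]$. They stay disjoint. The velocity field of each is affine with diagonal linear part, hence a gradient. Using cutoffs, we obtain a smooth $G$ on $\T^2\times\T$, vanishing for $[t]\leq\pi$, such that the flow of $\dot q=\nabla G(q,t)$ performs this motion in each period.

The period map sends $Q_\pm$ into $[0,1]^2$ and acts on the second coordinate by $q_2\mapsto3q_2$ on $Q_-$ and by $q_2\mapsto3q_2-2$ on $Q_+$. So, for any finite sequence of signs $\omega_n$, some flow line rests in $Q_{\omega_n}$ during $[2\pi n,2\pi n+\pi]$ for each $n$. Put $V_0=-\partial_tG-\frac12|\nabla G|^2$. Then $G$ is a bounded global solution, and the action $A^{V_0}$ of a flow line is the increment of $G$ along it.

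Let $\zeta$ be a smooth function on $\T^2$ equal to $\pm1$ on $Q_\pm$, and define
\[
V=V_0+\sum_ja_j\,\zeta(q)\,\chi([z])\,\chi([t])\cos\big(\langle k_j,x\rangle-K_j[z][t]\big).
\]
The $j$-th term is smooth, has $C^r$ norm $O(a_jK_j^r)$, and has average zero along $\Omega$. So $V\in C^r$, and its average is $V_0$.

Fix a large $j$ and drop it from the notation. In the accelerated frame, keep the first component $y'$ constant, let $z(t)=\min\{\nu t/K,1\}$, and let $q(t)$ be a flow line with signs
\[
\omega_n=\operatorname{sign}\cos\big(\langle k,y'\rangle+2\pi^2\nu n^2\big),\qquad0\leq2\pi n\leq K/\nu.
\]
We fix one flow line for each sequence of signs. The action $A^{V_0}$ of these curves is bounded on all time intervals. For $t=2\pi n+[t]\leq K/\nu$, the phase of the $j$-th term is
\[
\langle k,y'\rangle+\tfrac12\nu t^2-\nu t[t]=\langle k,y'\rangle+2\pi^2\nu n^2-\tfrac12\nu[t]^2.
\]
Its mean over $y'$ is therefore $a\chi([t])\chi(\nu t/K)\big(\frac2\pi+O(\nu)\big)$. The other terms of the sum have mean zero by \eqref{orth}. Hence, for $t\geq K/\nu$,
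\[
\min w(\cdot,t)\leq\|\varphi\|+C-caK/\nu\leq\|\varphi\|+C-cK^{\rho+1-r'}.
\]
Letting $j\to\infty$ completes the proof of Theorem \ref{B}. \qed

\section{Proof of Theorem \ref{C}}\label{s5}

By \eqref{e} we may take $V=\oV$. Let $\ell(x,v)=\frac12|v|^2-\eta(v)+\alpha$, and let $h_R$ be the minimal $\ell$-action in time $R$. We use three standard facts.
\begin{itemize}
\item[(F1)] $h_R\to h$ uniformly as $R\to\infty$ \cite{Fat}.
\item[(F2)] For every curve $\xi$ and every $x\in M$, $\int_a^b\ell(\xi,\xi')\,ds\geq h(\xi(a),x)-h(\xi(b),x)$. Equality holds for orbits in the Mather set \cite{Fatb}.
\item[(F3)] A probability measure on $TM$ with finite first moment is called closed if it gives integral zero to $df$ for every $f\in C^1(M)$. The closed measures with $\int\ell\leq0$ are the Mather measures, and they are invariant under the Euler-Lagrange flow \cite{FS}.
\end{itemize}

In \eqref{u}, write $\gamma(\sigma)=\xi(\sigma^2/2)$ and $\bar s=t^2/2$. Then $\frac12|\dot\gamma|^2-\sigma\eta(\dot\gamma)+\alpha\sigma^2=\sigma^2\ell(\xi,\xi')$. Setting $B(\sigma)=\int_{\sigma^2/2}^{\bar s}\ell(\xi,\xi')\,ds$, we obtain from Fubini's theorem
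\begin{equation}\label{rep}
u(x,t)+\frac{\alpha t^3}3=\inf_{\gamma(t)=x}\Big\{\varphi(\gamma(0))+\int_0^t\big(B(\sigma)-V(\gamma(\sigma),\sigma)\big)d\sigma\Big\}.
\end{equation}
All the estimates below are uniform in $x$.

\medskip\noindent\fbox{\bf Step 1.} We prove the upper bound. Fix $R\geq1$ and a Mather measure $\tilde\mu$, with projection $\mu$. Let $\xi$ follow an orbit in the support of $\tilde\mu$ on $[0,\bar s-R]$, and then go to $x$ with minimal action in time $R$. By (F2),
\[
B(\sigma)\leq h(\gamma(\sigma),x)+\|h_R-h\|\qquad\text{if }\sigma^2/2\leq\bar s-R.
\]
The remaining $\sigma$ form an interval of length $O(R/t)$, on which $B$ is bounded in terms of $R$. Insert this in \eqref{rep} and integrate over the initial condition with respect to the invariant measure $\tilde\mu$. We get
\[
u(x,t)+\frac{\alpha t^3}3\leq\int_0^t\!\int_M\big(h(y,x)-V(y,\sigma)\big)d\mu(y)\,d\sigma+t\|h_R-h\|+C_R.
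\]
Minimize over $\mu$, divide by $t$, and let $t\to\infty$ and then $R\to\infty$.

\medskip\noindent\fbox{\bf Step 2.} We prove the lower bound, using occupation measures as in \cite{DFIZ}. Let $\gamma$ be optimal in \eqref{rep}, and put $E(\sigma)=B(\sigma)-h(\gamma(\sigma),x)$. By (F2), $E$ is nonincreasing, so $E\geq-h(x,x)\geq-C$. By (F1), $E\geq-o(1)$ on $[0,t-1]$. Hence
\begin{equation}\label{low}
u(x,t)+\frac{\alpha t^3}3\geq\int_0^t\big(h(\gamma(\sigma),x)-V(\gamma(\sigma),\sigma)\big)d\sigma-o(t).
\end{equation}
Step 1 gives $\int_0^tE\leq Ct$. Fix $\delta\in(0,1)$. By monotonicity $E(\delta t)\leq C/\delta$, so the $\ell$-action of $\xi$ on every subinterval of $[\delta^2\bar s,\bar s]$ is at most $C/\delta$.

The functions $h(\cdot,x)-V(\cdot,\sigma)$ form a compact family $\mathcal F\subset C(M)$. We claim that there is $R$ such that every curve $\xi$ on an interval $I$ of length at least $R$, with $\ell$-action at most $C/\delta$, satisfies
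\begin{equation}\label{occ}
\frac1{|I|}\int_If(\xi)\,ds\geq\min_{\mu\in\mathfrak M}\int f\,d\mu-\delta\qquad\text{for all }f\in\mathcal F.
\end{equation}
Indeed, take a sequence of such curves with $|I|\to\infty$. Their occupation measures on $TM$ have bounded second moments. Every limit measure is closed and has $\int\ell\leq0$, so it is a Mather measure by (F3). The claim follows by contradiction.

Cut $[\delta^2\bar s,\bar s]$ into intervals with lengths in $[R,2R]$. The corresponding $\sigma$-intervals have length $O(R/(\delta t))$. On each of them, $V(\cdot,\sigma)$ is constant up to $o(1)$, and $d\sigma/ds$ is constant up to a factor $1+o(1)$. By \eqref{occ}, the integral in \eqref{low} is thus at least
\[
\int_0^t\mathcal P[V(\cdot,\sigma)](x)\,d\sigma-C\delta t-o(t).
\]
Divide by $t$, and let $t\to\infty$ and then $\delta\to0$. \qed

\section{Coupled oscillators with natural frequencies}\label{s6}

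Consider the system
\[
\ddot\theta_i=\Omega_i+\sum_{j\ne i}a_{ij}(t)\sin(\theta_j-\theta_i),\qquad i=1,\dots,N,
\]
with continuous symmetric coefficients. Its Lagrangian is \eqref{L} with $V=-\sum_{i<j}a_{ij}(t)\cos(\theta_i-\theta_j)$. We assume that
\[
|a_{ij}(t)-\bar a_{ij}(t)|\leq C(1+t)^{-2},\qquad\bar a_{ij}\in C^2(\T).
\]
This includes the exponentially converging couplings of \cite{DMTW}, since any period becomes $2\pi$ after rescaling time. The averaged potential is
\[
V_0(y,t)=-\sum_{i<j,\ \Omega_i=\Omega_j}\bar a_{ij}(t)\cos(y_i-y_j).
\]
Join $i$ and $j$ when $\Omega_i=\Omega_j$ and $\bar a_{ij}\not\equiv0$, and call the connected components of this graph \emph{clusters}. For the quantitative statements we require signs $\omega_i=\pm1$ such that
\begin{equation}\label{sign}
\omega_i\omega_j\bar a_{ij}(t)\leq0\quad\text{for all $t$, whenever $i\neq j$ and }\Omega_i=\Omega_j.
\end{equation}
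This condition is empty if the $\Omega_i$ are distinct. It also holds for repulsive clusters, and for attractive clusters with a bipartite graph.

Set $\mathcal T_t\varphi=w(\cdot,t)-\min w(\cdot,t)$; for $\Omega=0$ this is the normalized operator of \cite{DMTW}. Let $\Gamma(f)\subset\T^N\times\R^N$ denote the graph of the superdifferential $D^+f$, and let $d_H$ be the Hausdorff distance. By \eqref{frame}, $\Gamma(T_t\varphi)$ is well defined.

\begin{theorem}\label{D}
Let $\Omega\in\R^N$ be arbitrary and let $\varphi\in C(\T^N)$.
\begin{itemize}
\item[($i$)] We have $D(s)\leq C/s$ for $s\geq1$, and the conclusions of Theorem \ref{A} hold.
\item[($ii$)] Assume \eqref{sign}. There is a $2\pi$-periodic solution $w^*$ of
\[
\partial_tw^*+\tfrac12|\nabla w^*|^2+V_0=\max V_0(\cdot,t),
\]
which is a sum of functions each involving $t$ and the variables of one cluster, such that for $t\geq1$
\begin{gather*}
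\|\mathcal T_t\varphi-w^*(\cdot,t)\|\leq C/t,\\
d_H\Big(\Gamma(T_t\varphi),\ \Gamma(w^*(\cdot,t))+\big(\tfrac{t^2}2\Omega,t\Omega\big)\Big)\leq C/\sqrt t.
\end{gather*}
Neither $w^*$ nor $C$ depends on $\varphi$. If the $\Omega_i$ are distinct, then $w^*=0$.
\item[($iii$)] Assume \eqref{sign}. Whenever $\Omega_i\neq\Omega_j$,
\[
\limsup_{t\to\infty}\,t\,\|\mathcal T_t\varphi-w^*(\cdot,t)\|\geq\frac{\max|\bar a_{ij}|}{2|\Omega_i-\Omega_j|}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\fbox{\bf Step 1.} The function $\oV-V_0$ has finitely many spatial modes, with $C^2$ coefficients. Lemma \ref{osc}, used as in Step 1 of the proof of Theorem \ref{A}, gives $D(s)\leq e(s)+C/s\leq C/s$. Proposition \ref{crit} then gives ($i$).

\medskip\noindent\fbox{\bf Step 2.} Assume \eqref{sign}. Translate $y_i$ by $\pi$ when $\omega_i=-1$, and subtract $\max V_0(\cdot,t)$ from the potentials. This reduces us to $V_0=-Y$, where
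\[
Y(y,t)=2\sum_{i<j,\ \Omega_i=\Omega_j}|\bar a_{ij}(t)|\sin^2\frac{y_i-y_j}2.
\]
Let $\Sigma$ be the connected subtorus on which the phases within each cluster agree. Then $\sqrt Y$ is Lipschitz in $y$, it vanishes on $\Sigma$, and $\int_0^{2\pi}Y(y,t)\,dt\geq c\operatorname{dist}(y,\Sigma)^2$. In this step, action means $A^{V_0}$. It is nonnegative, and waiting on $\Sigma$ costs nothing. Define
\[
w^*(y,t)=\inf_{s<t}\min_{z\in\Sigma}F^{V_0}_{s,t}(z,y).
\]
The infimum is a monotone limit as $s\to-\infty$. So $w^*$ is a bounded periodic global solution with $\min w^*(\cdot,t)=0$. It splits over the clusters, because $Y$ and $\Sigma$ do.

Suppose that a curve has action $E$ on an interval of length $2\pi$. Its diameter there is at most $C\sqrt E$, and the properties of $Y$ show that it stays within $C\sqrt E$ of $\Sigma$. We can replace it by two segments meeting on $\Sigma$, with the same endpoints and action at most $CE$. Applying this on the cheapest period, we obtain the following statement:
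\begin{itemize}
\item[($*$)] a curve of bounded action on an interval of length $R\geq2\pi$ can be made to meet $\Sigma$, with the same endpoints, at extra cost $O(1/R)$.
\end{itemize}

Let $R=t/6\geq2\pi$, $\psi=w(\cdot,3R)$ and $m=\min_\Sigma T^{V_0}_{3R,4R}\psi$. We claim that
\begin{equation}\label{split}
\|T^{V_0}_{3R,t}\psi-m-w^*(\cdot,t)\|\leq C/R.
\end{equation}
An optimal curve for $T^{V_0}_{3R,t}\psi(y)$ has bounded action. Apply ($*$) to it on $[3R,4R]$. The part before it meets $\Sigma$, together with the value of $\psi$, costs at least $m$. The remaining part costs at least $w^*(y,t)$. This gives the lower bound.

For the upper bound, apply ($*$) on $[5R,t]$ to an almost optimal curve for $w^*(y,t)$. This gives a curve from $\Sigma$ at time $5R$ to $y$ at time $t$, with action at most $w^*(y,t)+C/R$. Join it to an optimal curve for $m$ by a geodesic of $\Sigma$ on $[4R,5R]$, which costs $O(1/R)$. This proves \eqref{split}.

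Together with \eqref{shadow} and Step 1, \eqref{split} gives the first estimate of ($ii$) for $t\geq12\pi$. For $1\leq t\leq12\pi$ it follows from the bound on the oscillation.

For the second estimate, let $f,g$ be periodic functions, semiconcave with constant $C_1$, with $\|f-g\|\leq\eps$. Given $p\in D^+f(x)$, let $x'$ maximize
\[
y\mapsto g(y)-\langle p,y-x\rangle-\tfrac12(C_1+1)|y-x|^2.
\]
Comparison with $y=x$ gives $|x'-x|^2\leq4\eps$, and $p+(C_1+1)(x'-x)\in D^+g(x')$. By symmetry, $d_H(\Gamma(f),\Gamma(g))\leq C\sqrt\eps$. Apply this to $\mathcal T_t\varphi$ and $w^*(\cdot,t)$, and use \eqref{frame}.

\medskip\noindent\fbox{\bf Step 3.} Let $\nu=\Omega_i-\Omega_j\neq0$. Let $b(t)$ be the Fourier coefficient of $(w-w^*)(\cdot,t)$ corresponding to $e^{i(y_i-y_j)}$, so that $|b(t)|\leq\|\mathcal T_t\varphi-w^*(\cdot,t)\|$.

By semiconcavity, the Laplacians of $w(\cdot,t)$ and $w^*(\cdot,t)$ are measures of bounded mass. An integration by parts and ($ii$) give $\|\nabla w-\nabla w^*\|_{L^2}^2\leq C/t$. Subtracting the two Hamilton-Jacobi equations, we find for almost every $t$
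\[
b'(t)=\tfrac12\bar a_{ij}(t)e^{i\nu t^2/2}+o(1).
\]
Integrating from $t$ to $t'=(t^2+2\pi/|\nu|)^{1/2}$ gives
\[
|b(t')-b(t)|=\frac{|\bar a_{ij}(t)|+o(1)}{|\nu|\,t}.
\]
Letting $t\to\infty$ through the maximum points of $|\bar a_{ij}|$ proves ($iii$).
\end{proof}

\end{document}
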